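# A Short Proof of the Equilibrium Theorems for Bicriteria Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bicriteria traffic assignment, infinitesimal users pick paths by weighing a fixed toll against a congestion-dependent travel time, and the weight varies from user to user. Aguirre, Kleywegt, and Monteiro (2026) proved two theorems for arbitrary weight distributions with bounded support: a threshold algorithm turns every minimizer of a finite-dimensional convex program into an equilibrium, and path generation finds a minimizer. Their proofs use subdifferential calculus and two long inductions with many cases. We derive both theorems, under the same hypotheses and for the same algorithms, from one elementary lemma. It says that a flow is a minimizer exactly when, after the users are sorted by weight, it gives every user a shortest path. No subdifferentials or multipliers appear, and atoms and gaps in the distribution need no separate treatment.

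## 1. Bicriteria Traffic Assignment Problem

A large population travels through a congested network, and no single user is large enough to change the congestion. Every path has a fixed toll and a travel time that depends on everybody's choices. Users disagree about how much time a unit of money is worth. The bicriteria traffic assignment problem (BiTAP) asks for flows at which each user's path is best by that user's own standard.

Aguirre, Kleywegt, and Monteiro (2026), called AKM below, showed how to compute such flows for any bounded distribution of preferences. We give short, self-contained proofs of their Theorems 1 and 2, which appear under the same numbers in Section 4. The theorems, the formulation, and the algorithms are due to AKM.

We keep most of their notation. The network is finite and directed, with arc set $\mathcal A$. Each origin-destination (OD) pair $\pi\in\Pi$ has a demand $D^\pi>0$ and a finite nonempty path set $\mathcal R^\pi$. Arc $a$ has a toll $s_a\ge 0$ and a continuous nondecreasing travel time function $t_a:\mathbb R_+\to\mathbb R_+$. At arc flows $x$, path $r\in\mathcal R^\pi$ has toll $S^\pi_r=\sum_{a\in r}s_a$ and travel time $T^\pi_r(x)=\sum_{a\in r}t_a(x_a)$. Its cost to a user with weight $v$ is
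$$C^\pi_r(v,x):=T^\pi_r(x)+vS^\pi_r .$$
The weights of the users of $\pi$ have distribution function $G^\pi$. Its support is a bounded subset of $\mathbb R_+$, with convex hull $W^\pi=[\underline w^\pi,\overline w^\pi]$. Nothing else is assumed about $G^\pi$.

Fix a total order on each $\mathcal R^\pi$ along which the tolls are nonincreasing. Equal tolls are allowed. We work with nonempty subsets $\hat{\mathcal R}^\pi\subset\mathcal R^\pi$, which inherit this order. When $\pi$ and $x$ are fixed, we drop them from the notation and number the paths in $\hat{\mathcal R}^\pi$ in order as $1,\dots,R$, so that $S_1\ge\dots\ge S_R$. The weights at which path $r$ is shortest form a closed, possibly empty, interval
$$I_r:=\{v\in W:\ C_r(v)\le C_j(v)\ \text{ for } j=1,\dots,R\}.$$
For $i<j$ the function $C_i-C_j$ is nondecreasing. This gives the familiar single-crossing property:
$$i<j,\quad v\le v',\quad v\in I_j,\quad v'\in I_i\qquad\Longrightarrow\qquad C_i=C_j\ \text{ on }[v,v']. \tag{1}$$
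Indeed, $0\le (C_i-C_j)(v)\le (C_i-C_j)(v')\le 0$. A *twin* of path $r$ is a later path $j>r$ with $S_j=S_r$ and $T_j=T_r$.

**Example 1.** Take one OD pair with $W=[0,3]$ and five disjoint paths, with tolls $S=(2,2,2,1,0)$ and constant travel times $T=(1,2,1,3,5)$. Then $I_1=I_3=[0,2]$, $I_2=\varnothing$, $I_4=\{2\}$, and $I_5=[2,3]$. Path 3 is a twin of path 1. ∎

## 2. Related Literature

Beckmann, McGuire, and Winsten (1956) characterized single-criterion equilibria as the minimizers of a convex potential. The standard proof shifts a little flow between two paths for one implication, and uses convexity for the other. Our Lemma 1 follows this pattern.

Dial (1979) computed the efficient paths, and the weights that separate them, for two flow-independent criteria.

Leurent (1993) introduced the convex objective that integrates the quantile function of the weights between cumulative path flows. He showed, for distributions with a positive density, that its optimality conditions are the equilibrium conditions.

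Cole, Dodis, and Roughgarden (2003) represented users as points of the unit interval, sorted by their sensitivity to tolls. They studied *canonical* equilibrium flows, in which each path receives an interval of users and the intervals are ordered by toll. We borrow this representation, and condition (11) below is essentially their notion of a canonical equilibrium.

Blanchet and Carlier (2016) obtained equilibria of games with heterogeneous players by minimizing a potential plus an optimal transport cost. Problem (8) can be viewed in this way. Their theorem on minimizers assumes a type distribution equivalent to Lebesgue measure on a connected domain, and so excludes atoms and gaps.

Xie et al. (2026, Section EC.1.1) passed from the Karush–Kuhn–Tucker conditions to equilibrium, for distributions with a positive density, by chaining inequalities between adjacent paths. Xu et al. (n.d., Online Appendix A) compared two paths through a telescoping sum in a related mean-risk model. The same telescoping occurs in our Lemma 1.

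AKM allowed arbitrary bounded distributions and equal tolls, and theirs is the only earlier proof of Theorems 1 and 2 that we know. It has three parts.

- Their Lemmas 2–7 compute subdifferentials and derive optimality conditions with multipliers.
- Their Lemma 8 verifies the threshold algorithm by a simultaneous induction on four statements. It evaluates a directional derivative along a two-path shift in eleven separate places.
- Their Lemma 10 justifies path generation by a second induction, which compares the runs of the threshold algorithm on the restricted and the complete path sets. It then constructs multipliers.

We use the same two-path shift, but only once, and before any threshold is chosen. The result is a necessary and sufficient optimality condition that mentions neither thresholds nor multipliers. Given this condition, the threshold algorithm is verified from (1) without returning to the objective. The correctness of path generation follows directly, with no second induction. (AKM's Lemmas 4 and 6 also cover discontinuous travel times. Both theorems assume continuity, and we do not reprove those lemmas.)

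## 3. Quantile Formulation of the Bicriteria Traffic Assignment Problem

### 3.1. Notation

Fix an OD pair, and let
$$Q(u):=\min\{v\in W:\ G(v)\ge u\},\qquad u\in[0,1].$$
We regard $Q(u)$ as the weight of the user of *rank* $u$. This is the usual quantile function. It is nondecreasing and left-continuous, and
$$Q(u)\le v\iff u\le G(v)\qquad\text{for }u\in(0,1],\ v\in\mathbb R. \tag{2}$$

AKM use the set-valued quantile $G^{-1}(p):=\{v\in\mathbb R: G(v-)\le p\le G(v)\}$ and the truncations $G_{\alpha,\beta}:=\max\{\alpha,\min\{\beta,G\}\}$ for $0\le\alpha\le\beta\le1$. Both can be expressed through $Q$. For $v\in W$ and $p\in[0,1]$,
$$v\in G^{-1}(p)\iff Q(p)\le v\ \text{ and }\ v\le Q(u)\text{ for all }u\in(p,1]. \tag{3}$$
Indeed, by (2), $p\le G(v)$ is equivalent to $Q(p)\le v$ (both hold if $p=0$), and $G(v-)>p$ is equivalent to $Q(u)<v$ for some $u\in(p,1]$.

Also by (2), the set $\{u\in(\alpha,\beta]:Q(u)\le y\}$ has length $G_{\alpha,\beta}(y)-\alpha$. Thus $Q$ carries Lebesgue measure on $(\alpha,\beta]$ to $\mathrm dG_{\alpha,\beta}$, and
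$$\int_{\mathbb R}y\,\mathrm dG_{\alpha,\beta}(y)=\int_\alpha^\beta Q(u)\,\mathrm du. \tag{4}$$

### 3.2. Formulation

Let $q^\pi_r$ be the share of $D^\pi$ on path $r\in\hat{\mathcal R}^\pi$. The vector $q$ is *feasible* if each $q^\pi$ is a probability vector, and path $r$ is *used* if $q^\pi_r>0$. The cumulative shares and the arc flows are
$$p^\pi_0:=0,\qquad p^\pi_r:=q^\pi_1+\dots+q^\pi_r,\qquad x_a(q):=\sum_{\pi\in\Pi}D^\pi\sum_{r\ni a}q^\pi_r .$$
Once $q$ is given, $T_r$, $C_r$, and $I_r$ are evaluated at $x(q)$.

#### 3.2.1. Equilibrium Conditions

Let $\hat{\mathcal R}^\pi=\mathcal R^\pi$ for all $\pi$. A feasible $q$ and a vector $w$ of thresholds form an *equilibrium* in the sense of AKM if, for every OD pair,
$$\underline w=w_0\le w_1\le\dots\le w_R\le\overline w, \tag{5}$$
$$[w_{r-1},w_r]\subset I_r\quad\text{for every used path }r, \tag{6}$$
$$w_r\in G^{-1}(p_r)\quad\text{for every path }r. \tag{7}$$

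#### 3.2.2. Optimization Problem

For any path sets $\hat{\mathcal R}^\pi$, AKM consider the problem
$$\min\Big\{\Upsilon(q):=\psi(q)+\sum_{\pi\in\Pi}D^\pi\phi^\pi(q)\ :\ q\text{ feasible}\Big\}, \tag{8}$$
where
$$\psi(q):=\sum_{a\in\mathcal A}\int_0^{x_a(q)}t_a(y)\,\mathrm dy,\qquad 
\phi^\pi(q):=\sum_{r\in\hat{\mathcal R}^\pi}S^\pi_r\int_{\mathbb R}y\,\mathrm dG^\pi_{p^\pi_{r-1},\,p^\pi_r}(y).$$

## 4. The Optimization Problem and Equilibria

The proofs of Lemma 1 and of the two theorems are given in full in the Electronic Companion, which follows the references.

### 4.1. Preliminary Results

Given a feasible $q$ and an OD pair, assign the users to the paths in order of rank:
$$\rho_q(u):=r\qquad\text{for }u\in(p_{r-1},p_r].$$
Then $S_{\rho_q(u)}=S_R+\sum_{k<R}(S_k-S_{k+1})\mathbf 1\{u\le p_k\}$, and so (4) gives
$$\phi^\pi(q)=\int_0^1 S_{\rho_q(u)}\,Q(u)\,\mathrm du
=S_R\int_0^1Q(u)\,\mathrm du+\sum_{k=1}^{R-1}(S_k-S_{k+1})\int_0^{p_k}Q(u)\,\mathrm du. \tag{9}$$
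Because $Q$ is bounded and nondecreasing, $\phi^\pi$ is continuous and convex, as is $\psi$. In particular, problem (8) has an optimal solution.

For any other feasible $q'$,
$$\psi(q')-\psi(q)=\sum_{\pi\in\Pi}D^\pi\sum_r T^\pi_r(x(q))\,(q'^\pi_r-q^\pi_r)+E, \tag{10}$$
where $E=\sum_a\int_{x_a(q)}^{x_a(q')}[t_a(y)-t_a(x_a(q))]\,\mathrm dy$. Monotonicity of the $t_a$ gives $E\ge0$, and their continuity gives $E=o(\|q'-q\|)$ as $q'\to q$.

### 4.2. Optimality Conditions

**Lemma 1.** *A feasible $q$ is optimal for problem (8) if and only if, for every OD pair,*
$$Q(u)\in I_{\rho_q(u)}\qquad\text{for all }u\in(0,1]. \tag{11}$$

In words, the user of every rank is assigned a shortest path in $\hat{\mathcal R}^\pi$. Users with the same weight have different ranks, so an atom of $G$ can be divided among several paths without further comment.

### 4.3. From Optimality to Equilibrium

**Algorithm 1** (threshold selection of AKM). The input is an optimal solution $q$ of (8). For each OD pair, set $w_0=\underline w$ and visit the first path that is shortest at weight $\underline w$. At a visited path $r$, apply one of two rules.

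- **(a)** If $r$ has a twin, set $w_r=\max\{w_{r-1},Q(p_r)\}$ and visit its first twin next.
- **(b)** Otherwise, set $w_r=\min\{\theta,\overline w\}$, where
$$\theta:=\min\Big\{\frac{T_j-T_r}{S_r-S_j}\ :\ S_j<S_r\Big\},\qquad\min\varnothing:=\infty.$$
If $\theta\le\overline w$, visit next the first $j$ that attains this minimum. If not, stop.

Each path $i$ that is *skipped*, whether before the first visit, between visits, or after the last, receives $w_i=w_{i-1}$.

Rule (a) is the quantile branch of AKM's pseudocode, and rule (b) merges its other three branches. There are two differences in wording. First, AKM write $\min G^{-1}(p_r)$ in place of $Q(p_r)$. These agree if $p_r>0$, and both lead to $w_r=w_{r-1}$ if $p_r=0$. Second, AKM detect a twin by testing whether the least travel time of a later path with toll $S_r$ equals $T_r$. This is the same test whenever $I_r\neq\varnothing$, which by Theorem 1 holds at every visited path. The two versions therefore take the same steps and return the same output.

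**Theorem 1.** *Let $q$ be optimal for problem (8), and let $w$ be the output of Algorithm 1. For every OD pair, (5) and (7) hold, every used path is visited, and $[w_{r-1},w_r]\subset I_r$ for every visited path $r$. In particular, if $\hat{\mathcal R}^\pi=\mathcal R^\pi$ for all $\pi$, then $(q,w)$ is an equilibrium.*

**Example 2.** In Example 1, let $G$ spread mass $1/2$ uniformly on $[0,1]$ and put mass $1/4$ at each of $2$ and $3$. Let $q=(\tfrac14,0,\tfrac38,\tfrac18,\tfrac14)$. Paths 1, 3, 4, and 5 receive the weights $(0,\tfrac12]$, $(\tfrac12,1]\cup\{2\}$, $\{2\}$, and $\{3\}$, so $q$ is optimal by Lemma 1. Algorithm 1 applies rule (a) at path 1, skips path 2, and applies rule (b) at paths 3, 4, and 5. It returns $(w_1,\dots,w_5)=(\tfrac12,\tfrac12,2,2,3)$. ∎

**Remark 1.** The converse also holds. If $(q,w)$ is an equilibrium and $u\in(p_{r-1},p_r]$, then (3) and (7) give $w_{r-1}\le Q(u)\le w_r$. Thus (6) implies (11), and $q$ is optimal.

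### 4.4. Solving the Optimization Problem

A *parametric shortest path solution* for $\pi$ at arc flows $x$ is a set $\mathcal R^{\pi+}\subset\mathcal R^\pi$ that contains, for every $v\in W^\pi$, a minimizer of $C^\pi_r(v,x)$ over all $r\in\mathcal R^\pi$.

**Algorithm 2** (Algorithm BTA of AKM). Initialize each $\hat{\mathcal R}^\pi$ as a parametric shortest path solution at $x=0$. Then repeat the following.

1. Compute an optimal solution $\hat q$ of (8) for the sets $\hat{\mathcal R}^\pi$.
2. Compute parametric shortest path solutions $\mathcal R^{\pi+}$ at $x(\hat q)$.
3. If $\mathcal R^{\pi+}\subset\hat{\mathcal R}^\pi$ for all $\pi$, return $\hat q$ and the sets $\hat{\mathcal R}^\pi$. Otherwise, replace each $\hat{\mathcal R}^\pi$ by $\hat{\mathcal R}^\pi\cup\mathcal R^{\pi+}$.

**Theorem 2.** *Algorithm 2 stops after at most $\sum_\pi|\hat{\mathcal R}^\pi|$ iterations, where the $\hat{\mathcal R}^\pi$ are the returned sets. The extension $q^*$ of $\hat q$ by zeros is optimal for problem (8) with the complete path sets. If $w^*$ is the output of Algorithm 1 for $q^*$, then $(q^*,w^*)$ is an equilibrium.*

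The first assertion is AKM's bound of $O(\sum_\pi|\hat{\mathcal R}^\pi|)$ steps, a step being one iteration of the loop.

**Remark 2.** Like AKM's proof, ours uses only the defining property of $\mathcal R^{\pi+}$. For completeness, we recall why the standard tree-pivoting method that they use produces such a set (compare Karp and Orlin 1981).

Keep a shortest path tree from the origin, with time and toll labels $T_i,S_i$ at its nodes. Increase $v$ until the reduced cost $(T_i+t_{(i,j)}-T_j)+v(S_i+s_{(i,j)}-S_j)$ of some arc with $S_i+s_{(i,j)}<S_j$ is zero, and then make $i$ the parent of $j$. Since $S_i<S_j$, node $i$ is not a descendant of $j$, so the result is a tree. Its distances at the current $v$ are unchanged, so it is a shortest path tree. The sum of the toll labels decreases strictly, so no tree recurs. For each $\pi$, all the tree paths met while $v\in W^\pi$ together form a solution.

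## 5. Conclusion

Both theorems of AKM follow from condition (11). Its necessity, together with single crossing, shows that the threshold algorithm produces an equilibrium. Its sufficiency shows that path generation stops at an optimal solution. The proofs are short because the condition is stated for the ranks of the users, whose paths are determined by $q$, whereas the thresholds need not be.

---

# Electronic Companion

## EC.1. Proof for the Result in Section 4.2

**Lemma 1.** *A feasible $q$ is optimal for problem (8) if and only if $Q(u)\in I_{\rho_q(u)}$ for every OD pair and all $u\in(0,1]$.*

*Proof.* Suppose that the condition holds, and let $q'$ be feasible. Note that $\sum_rT_rq'_r=\int_0^1T_{\rho_{q'}(u)}\,\mathrm du$, and likewise for $q$. Hence the first formula in (9), together with (10) and $E\ge0$, gives
$$\Upsilon(q')-\Upsilon(q)\ \ge\ \sum_{\pi\in\Pi}D^\pi\int_0^1\Big[C_{\rho_{q'}(u)}\big(Q(u)\big)-C_{\rho_q(u)}\big(Q(u)\big)\Big]\,\mathrm du\ \ge\ 0,$$
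where each integrand refers to the OD pair $\pi$ and the arc flows $x(q)$.

Conversely, suppose that $q$ is optimal. Fix an OD pair $\pi$, paths $r\ne j$, and a rank $u\in(p_{r-1},p_r)$, and let $v=Q(u)$. For $0<\varepsilon<\min\{u-p_{r-1},\,p_r-u\}$, obtain a feasible $q'$ from $q$ by moving the share $\varepsilon$ from $r$ to $j$.

- If $j>r$, then $p_r,\dots,p_{j-1}$ decrease by $\varepsilon$ and stay above $u$. Each corresponding integral $\int_0^{p_k}Q$ decreases by at least $\varepsilon v$.
- If $j<r$, then $p_j,\dots,p_{r-1}$ increase by $\varepsilon$ and stay below $u$. Each corresponding integral $\int_0^{p_k}Q$ increases by at most $\varepsilon v$.

The other $p_k$ do not change. The coefficients $S_k-S_{k+1}$ in (9) are nonnegative and telescope, so in both cases $\phi^\pi(q')-\phi^\pi(q)\le\varepsilon v(S_j-S_r)$. Together with (10), this gives
$$0\ \le\ \Upsilon(q')-\Upsilon(q)\ \le\ \varepsilon D^\pi\big[C_j(v)-C_r(v)\big]+o(\varepsilon).$$
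Thus $C_r(v)\le C_j(v)$ for every $j$, that is, $Q(u)\in I_r$. The same holds at $u=p_r$, because $Q$ is left-continuous and $I_r$ is closed. ∎

## EC.2. Proof for the Result in Section 4.3

**Theorem 1.** *Let $q$ be optimal for problem (8), and let $w$ be the output of Algorithm 1. For every OD pair, (5) and (7) hold, every used path is visited, and $[w_{r-1},w_r]\subset I_r$ for every visited path $r$. In particular, if $\hat{\mathcal R}^\pi=\mathcal R^\pi$ for all $\pi$, then $(q,w)$ is an equilibrium.*

*Proof.* Fix an OD pair, and let $J_r:=W\cap G^{-1}(p_r)$. By (3), $w_0\in J_0$. By (3) and Lemma 1,
$$q_i>0\quad\Longrightarrow\quad Q(p_i)\in I_i\cap J_i,\ \text{ and }\ Q(p_i)\ge v\ \text{ whenever } v\in J_k,\ k<i. \tag{EC.1}$$
We follow the algorithm and show that each visited path $r$ satisfies $w_{r-1}\in I_r\cap J_{r-1}$ and $w_r\in I_r\cap J_r$.

*Step 1: moving to the next path.* Let $k=0$, or let $k$ be a visited path with $w_k\in I_k\cap J_k$. The algorithm moves to the first $r>k$ with $w_k\in I_r$, and if there is none, it stops with $w_k=\overline w$. For $k=0$ this is the initialization. For $k>0$, the condition $w_k\in I_r$ means $C_r(w_k)=C_k(w_k)$. Among the later paths with toll $S_k$, which come first, this holds exactly for the twins of $k$. Among those with a smaller toll, it holds exactly when the ratio in rule (b) equals $w_k$. So both rules act as described.

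Suppose that a path $i$ skipped at this point is used. Then $w_k\le Q(p_i)\in I_i$ by (EC.1). If the algorithm stops, then $w_k=\overline w$ forces $w_k=Q(p_i)$. If it moves to $r>i$, then (1) gives $C_i(w_k)=C_r(w_k)$. Either way $w_k\in I_i$, so $i$ would not have been skipped.

Hence every skipped path $i$ is unused, and has $p_i=p_k$ and $w_i=w_k\in J_i$. The next visited path $r$, if any, satisfies $w_{r-1}=w_k\in I_r\cap J_{r-1}$.

*Step 2: setting the threshold.* Let $r$ be a visited path with $w_{r-1}\in I_r\cap J_{r-1}$, and put $m:=\max\{w_{r-1},Q(p_r)\}$. If $q_r=0$, then $J_r=J_{r-1}$ and $m=w_{r-1}$ by (3). If $q_r>0$, then $m=Q(p_r)$ by (EC.1). In both cases $m\in I_r\cap J_r$. Rule (a) sets $w_r=m$.

Rule (b) sets $w_r=\max I_r$, because $r$ is shortest at $w_{r-1}$ and only a path with a smaller toll can overtake it as the weight grows. Thus $w_r\ge m\ge Q(p_r)$. Suppose that $Q(u)<w_r$ for some $u\in(p_r,1]$. The path $j=\rho_q(u)>r$ satisfies $Q(u)\in I_j$ by Lemma 1, so $C_r=C_j$ on $[Q(u),w_r]$ by (1). Then $j$ is a twin of $r$, which is excluded under rule (b). Therefore $w_r\in J_r$ by (3).

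Under either rule, $w_r\ge w_{r-1}$ and $w_r\in I_r\cap J_r$.

Alternating the two steps from $k=0$ proves (5) and (7), and shows that every used path is visited. For each visited path $r$, the interval $I_r$ contains $w_{r-1}$ and $w_r$, and hence all of $[w_{r-1},w_r]$. This gives (6). ∎

## EC.3. Proof for the Result in Section 4.4

**Theorem 2.** *Algorithm 2 stops after at most $\sum_\pi|\hat{\mathcal R}^\pi|$ iterations, where the $\hat{\mathcal R}^\pi$ are the returned sets. The extension $q^*$ of $\hat q$ by zeros is optimal for problem (8) with the complete path sets. If $w^*$ is the output of Algorithm 1 for $q^*$, then $(q^*,w^*)$ is an equilibrium.*

*Proof.* The initial sets are nonempty, there are finitely many paths, and every iteration except the last adds a path. This proves termination and the bound.

By Lemma 1, the returned $\hat q$ assigns each rank $u$ a path that is shortest in $\hat{\mathcal R}^\pi$ at weight $Q(u)\in W^\pi$. That path is also shortest in $\mathcal R^\pi$, because $\mathcal R^{\pi+}\subset\hat{\mathcal R}^\pi$. Extension by zeros changes neither the arc flows nor the path assigned to any rank. Hence $q^*$ satisfies (11) for the complete path sets, and it is optimal by Lemma 1. By Theorem 1, $(q^*,w^*)$ is an equilibrium. ∎
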